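# A Short Proof of the Parallel-Sum Bounds for Online Change-Point Detection in Linear Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Geng, Zhang, Huie and Lai introduced the parallel-sum algorithm for detecting a sparse change in the coefficients of a linear regression model. Their main theorem gives a threshold that controls the average run length to false alarm (ARL2FA), and bounds the resulting worst case average detection delay (WADD). We prove this theorem from two estimates for a single fixed window of observations. The ARL2FA bound follows by counting windows, and the WADD bound follows from Chebyshev's inequality on disjoint windows. No auxiliary sequential test, Wald identity, change of measure or martingale is used. The Bayesian companion theorem follows from the same delay estimate and one maximal inequality. Both theorems are obtained with their original constants, and remain valid for smaller thresholds.**

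***Index Terms*—Average run length; change-point detection; parallel-sum algorithm; sparse regression.**

## I. Introduction

A regression model that describes a system today may cease to do so after a fault or a structural break. An observer who receives data sequentially should notice such a change quickly, but should seldom raise an alarm without cause. This trade-off is usually posed either in Lorden's non-Bayesian form [2] or in Shiryaev's Bayesian form [3].

When the change is an unknown $s$-sparse vector in $\mathbb R^p$, maximizing the likelihood is expensive. The parallel-sum algorithm of Geng, Zhang, Huie and Lai [1] avoids this cost by fitting each coordinate separately and adding the largest scores. The main result of [1] is its Theorem III.1, which bounds the ARL2FA and the WADD of the algorithm. Its Theorem III.3 is the Bayesian counterpart.

This paper gives short proofs of both theorems. The main observation is that the threshold in [1] is high enough to make sequential arguments unnecessary. For a target run length $\gamma$, a given window of pre-change data triggers an alarm with probability at most $1/(4\gamma^2)$, and at most $v^2$ windows end by time $v$. These two facts already imply the ARL2FA bound. For the delay, one lemma serves both formulations.

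The tools we use have precedents. [4, Proposition 3] controls the run length of a scalar mean-change detector by sub-Gaussian tails and union bounds, and is the closest precedent for our false alarm argument. [5, Theorem 1] and [6, Theorem 1] also derive run length bounds from finite-horizon probabilities. The use of disjoint blocks to bound the delay is Lai's [7, Theorem 4], and [8] applies it to non-stationary observations. From [1] we keep the elementary pointwise bounds on the statistic, which we derive again below. Our contribution is to show that these devices suffice for the theorems of [1], with no loss in the constants.

Other work controls generalized likelihood ratios over an infinite horizon by peeling [9], or builds detectors from nonnegative supermartingales and their generalizations [10]. Those methods cover far more general models, but are not needed for the present theorem.

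Section II fixes the model. Section III states the results and compares the proofs, Section IV evaluates the thresholds, and Section V concludes. The appendices contain the complete proofs.

## II. Model

The setting is that of [1]. After the known pre-change regression function is subtracted, the observations are

$$y_n=\begin{cases}\epsilon_n, & n<t,\\ \mathbf a^T\mathbf x_n+\epsilon_n, & n\ge t,\end{cases}\qquad n=1,2,\dots, \tag{1}$$

where the $\epsilon_n$ are i.i.d. $\mathcal N(0,1)$. The vectors $\mathbf x_n=[x_{1,n},\dots,x_{p,n}]^T$ are deterministic, and for a positive definite matrix $\mathbf R=(r_{i,j})$,

$$\lim_{\ell\to\infty}\frac1\ell\sum_{k=m}^{m+\ell-1}\mathbf x_k\mathbf x_k^T=\mathbf R\quad\text{uniformly in }m\ge1. \tag{2}$$

The unknown $\mathbf a$ lies in the set $\mathcal A$ of nonzero vectors with at most $s$ nonzero entries, each of which satisfies $|a_i|\ge b_i$ for given $b_i>0$.

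Write $P_t^{\mathbf a}$ for the law of (1), $P_\infty$ for the law with no change, and $\mathcal F_n=\sigma(y_1,\dots,y_n)$. The non-Bayesian criteria for a stopping time $\tau$ are

$$\mathrm{WADD}(\tau;\mathbf a)=\sup_{t\ge1}\operatorname{esssup}\mathbb E_t^{\mathbf a}[(\tau-t+1)^+\mid\mathcal F_{t-1}],\qquad \mathrm{ARL2FA}(\tau)=\mathbb E_\infty[\tau]. \tag{3}$$

In the Bayesian formulation, $t\in\{0,1,\dots\}$ is independent of the noise, and for given $\pi_0,\rho\in(0,1)$,

$$P(t>n)=(1-\pi_0)(1-\rho)^n,\qquad n\ge0. \tag{4}$$

With $P_\pi^{\mathbf a}$ denoting the joint law, the average detection delay and the probability of false alarm are

$$\mathrm{ADD}(\tau;\mathbf a)=\mathbb E_\pi^{\mathbf a}[\tau-t\mid\tau\ge t],\qquad \mathrm{PFA}(\tau)=P_\pi^{\mathbf a}(\tau<t)=\sum_{n}P(t=n)P_\infty(\tau<n). \tag{5}$$

## III. The Parallel-Sum Algorithm

Given $\kappa>0$, $\mu\in\mathbb R$ and a threshold $B$, the algorithm is defined by

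$$W_i(m,n;u)=\kappa\sum_{k=m}^n\Big(u\,x_{i,k}y_k-\tfrac12u^2x_{i,k}^2\Big), \tag{6}$$

$$U(m,n)=\sup_{\mathbf u\in\mathcal A}\sum_{i=1}^pW_i(m,n;u_i)+p\mu(n-m+1), \tag{7}$$

$$\tau_S=\inf\Big\{n\ge1:\max_{1\le m\le n}U(m,n)\ge\log B\Big\}. \tag{8}$$

The non-Bayesian version has $\mu=0$. Since $W_i(m,n;0)=0$ and $\mathbf u$ has at most $s$ nonzero entries,

$$U(m,n)\le s\max_i\sup_{u\in\mathbb R}W_i(m,n;u)+p\mu(n-m+1). \tag{9}$$

The delay bounds involve the quantity

$$D=\sum_{i=1}^pa_i^2r_{i,i}+2\sum_{i\ne j}a_ia_jr_{i,j}=2\mathbf a^T\mathbf R\mathbf a-\sum_{i=1}^pa_i^2r_{i,i}, \tag{10}$$

where, as in [1], $\sum_{i\ne j}$ runs over ordered pairs.

### A. Difficulties in the Existing Proof

The proof in [1] first passes to a one-sided sequential test, using Yao's extension [11] of a theorem of Lorden [2]. It must then bound the probability that this test ever stops under $P_\infty$. To do so, it introduces a random time $N_{\max}$ after which every coordinatewise estimate stays in $(-b_i,b_i)$, and splits time into three ranges. These are handled by a Gaussian tail bound, two changes of measure and Markov's inequality, and a cut-off is tuned to balance the terms. The delay is obtained from an asymptotic Wald identity in [11], with the overshoot neglected. The Bayesian delay has a separate proof under an extra moment assumption.

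We work with $\tau_S$ directly. A lower bound on its mean needs only a finite horizon, so the reduction, the time $N_{\max}$, the three ranges and the changes of measure all disappear. In the delay argument the statistic is inspected only at deterministic times, so there is no overshoot.

### B. Performance in the Non-Bayesian Setup

**Theorem III.1.** *Let $\mu=0$ and $\gamma\ge1$, and suppose that*

$$\log B\ge2\kappa s\Big[\log\big(\tfrac32\sqrt p\big)+\log\gamma\Big]. \tag{11}$$

*This holds in particular for the threshold of [1, Theorem III.1],*

$$\log B=2\kappa s\Big[\log\Big(2p+p\sqrt{\tfrac{\kappa s}{4\pi}}+\mathbb E[N_{\max}]\Big)+\log\gamma\Big], \tag{12}$$

*whatever the value of $\mathbb E[N_{\max}]\in[0,\infty)$. Then $\mathrm{ARL2FA}(\tau_S)\ge\gamma$. Moreover, for every $\mathbf a\in\mathcal A$ with $D>0$,*

$$\mathrm{WADD}(\tau_S;\mathbf a)\le\frac{2\log B}{\kappa D}(1+o(1))\qquad\text{as }\gamma\to\infty. \tag{13}$$

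*Proof:* Given in Appendix A. ∎

**Remark III.2.** 1) Positivity of the denominator is tacit in [1], and is necessary. For example, $p=s=2$, $r_{1,1}=r_{2,2}=1$, $r_{1,2}=-3/4$ and $\mathbf a=[1,1]^T$ give $D=-1$, and (13) would bound a positive quantity by a negative one. For $D=0$ the bound has no content. The same applies to (16) below.

2) The statement in [1] asks for an $N_{\max}$ with $\mathbb E[N_{\max}]\le c_1p$, and we may simply take $N_{\max}=0$. The particular choice made in [1] is also covered. There $N_{\max}=\max_iN_i$, where $N_i$ is the last $n$ with $|\sum_{k\le n}x_{i,k}y_k|\ge b_iV_{i,n}$ and $V_{i,n}=\sum_{k\le n}x_{i,k}^2$. The tail bound (17) gives $\mathbb E_\infty[N_i]\le\sum_nn\,e^{-b_i^2V_{i,n}/2}$, which is finite by (2). Hence $\mathbb E_\infty[N_{\max}]\le c_1p$ with $c_1=\max_i\mathbb E_\infty[N_i]$, the constant used in [1].

### C. Performance in the Bayesian Setup

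For $0<\kappa<1$, put $c_2=(1-\kappa)^{-1/2}e^{p\mu/s}$. The condition on $\mu$ in [1, Theorem III.3] is equivalent to $1\le c_2<1/(1-\rho)$.

**Theorem III.3.** *Let $0<\kappa<1$, $c_2\le1/(1-\rho)$ and $0<\alpha<1$, and suppose that*

$$\log B\ge s|\log\alpha|+s\log\frac{(1-\rho)c_2}{\rho}. \tag{14}$$

*When $1<c_2<1/(1-\rho)$, this holds in particular for the threshold of [1, Theorem III.3],*

$$\log B=s|\log\alpha|+s\log\frac{\rho c_2}{(c_2-1)[1-(1-\rho)c_2]}. \tag{15}$$

*Then $\mathrm{PFA}(\tau_S)\le\alpha$. Moreover, for every $\mathbf a\in\mathcal A$ with $\kappa D+2p\mu>0$,*

$$\mathrm{ADD}(\tau_S;\mathbf a)\le\frac{2\log B}{\kappa D+2p\mu}(1+o(1))\qquad\text{as }\alpha\to0. \tag{16}$$

*Proof:* Given in Appendix B. ∎

**Remark III.4.** The delay bound in [1] has an additional term $2c_3s$ in the numerator, for some constant $c_3$, and relies on the moment assumption [1, (33)]. Theorem III.3 shows that $c_3=0$ is admissible and that the assumption can be dropped. The threshold (15) is infinite at $c_2=1$ and at $c_2=1/(1-\rho)$, whereas (14) is finite at both points.

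### D. Implementation and Discussion

To limit the cost per observation, [1] proposes to scan only windows of length at most $l_w$, and leaves the analysis of this variant open. Both theorems hold for it whenever

$$\liminf_{B\to\infty}\frac{l_w}{\log B}>\frac{2}{\kappa D+2p\mu}.$$

Indeed, discarding windows can only postpone the alarm, so the false alarm bounds persist. The proof of Lemma A.1 uses only windows of length $\lceil(\log B)/J\rceil$, where $J$ is arbitrarily close to $\kappa D/2+p\mu$, and these windows are retained for large $B$.

That proof also never uses a regressor outside the support of $\mathbf a$. Thus (13) is uniform in $p$ when $s$, $\kappa$, the nonzero coefficients and their regressors are held fixed. Equality in (11) then gives a delay of order $\log p+\log\gamma$. Letting $s$ grow as well would require a version of (2) that is uniform over the designs considered.

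## IV. Numerical Examples

We evaluate the thresholds for $p=15$ and $s=3$, the dimensions of the first example in [1]. No simulation is involved. Table I takes $\kappa=1$, and sets $\mathbb E[N_{\max}]=0$ so that (12) is as small as possible.

TABLE I. VALUES OF $\log B$ THAT GUARANTEE $\mathrm{ARL2FA}\ge\gamma$

| $\gamma$ | Threshold (12) | Equality in (11) |
|---|---|---|
| $10^2$ | 49.35 | 38.19 |
| $10^3$ | 63.17 | 52.00 |
| $10^4$ | 76.98 | 65.82 |

The Bayesian example in [1] has $\rho=0.2$, $\kappa=0.35$ and $\mu=0.0014$, so that $c_2\approx1.24906$. Here the right side of (14) is smaller than (15) by about $16.8$ for every $\alpha$.

## V. Conclusion

The non-Bayesian guarantee for the parallel-sum algorithm follows from a Gaussian tail bound, a union bound and Chebyshev's inequality. The Bayesian guarantee needs only Ville's inequality in addition. The same proofs allow lower thresholds and apply to the window-limited algorithm.

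## Appendix A: Proof of Theorem III.1

The theorem rests on two lemmas. The first allows any $\mu$, so that it can be used again in Appendix B.

**Lemma A.1.** *(Detection delay) If $\mathbf a\in\mathcal A$ and $I:=\kappa D/2+p\mu>0$, then*

$$\mathrm{WADD}(\tau_S;\mathbf a)\le\frac{\log B}{I}(1+o(1))\qquad\text{as }B\to\infty.$$

**Lemma A.2.** *(Run length) If $\mu=0$ and $B>1$, then*

$$\mathbb E_\infty[\tau_S]\ge\frac{2}{3\sqrt p}\,B^{1/(2\kappa s)}.$$

Under (11), Lemma A.2 gives $\mathbb E_\infty[\tau_S]\ge\gamma$, and Lemma A.1 with $\mu=0$ gives (13). The threshold (12) satisfies (11) because $2p\ge\frac32\sqrt p$. It remains to prove the lemmas.

### A. Proof of Lemma A.1

Fix $J\in(0,I)$ and let $\ell=\lceil(\log B)/J\rceil$. For $m\ge t$, taking $\mathbf u=\mathbf a$ in (7) and substituting (1) gives

$$U(m,m+\ell-1)\ge Y_m:=\kappa\sum_{k=m}^{m+\ell-1}\Big[(\mathbf a^T\mathbf x_k)^2-\frac12\sum_{i=1}^pa_i^2x_{i,k}^2+(\mathbf a^T\mathbf x_k)\epsilon_k\Big]+p\mu\ell .$$

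By (2) and (10), as $B\to\infty$ the mean of $Y_m/\ell$ tends to $I$ and its variance $\kappa^2\ell^{-2}\sum_k(\mathbf a^T\mathbf x_k)^2$ tends to $0$, both uniformly in $m$. Chebyshev's inequality therefore gives

$$P_t^{\mathbf a}(Y_m<\log B)\le P_t^{\mathbf a}(Y_m/\ell<J)\le\delta_B,$$

where $\delta_B\to0$ does not depend on $m$ or $t$.

The variables $Y_t,Y_{t+\ell},Y_{t+2\ell},\dots$ use disjoint sets of noise terms, so they are independent of one another and of $\mathcal F_{t-1}$. If $\tau_S-t+1>j\ell$, then the first $j$ of them are all below $\log B$. Hence, for large $B$ and all $t$,

$$\mathbb E_t^{\mathbf a}[(\tau_S-t+1)^+\mid\mathcal F_{t-1}]\le\ell\sum_{j\ge0}P_t^{\mathbf a}(\tau_S-t+1>j\ell\mid\mathcal F_{t-1})\le\frac{\ell}{1-\delta_B}.$$

Thus $\limsup_{B\to\infty}\mathrm{WADD}(\tau_S;\mathbf a)/\log B\le1/J$. Let $J\uparrow I$. ∎

### B. Proof of Lemma A.2

The standard normal density satisfies $\varphi(z+w)\le e^{-z^2/2}\varphi(w)$ for $z,w\ge0$. Integrating over $w\ge0$ gives the usual bound

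$$P(|\mathcal N(0,1)|\ge z)\le e^{-z^2/2}. \tag{17}$$

Fix a window $[m,n]$. Maximizing the quadratic (6) gives

$$\sup_{u\in\mathbb R}W_i(m,n;u)=\frac\kappa2Z_i^2,\qquad Z_i=\frac{\sum_{k=m}^nx_{i,k}y_k}{\big(\sum_{k=m}^nx_{i,k}^2\big)^{1/2}}.$$

Here $Z_i=0$ if the denominator vanishes, and otherwise $Z_i$ is $\mathcal N(0,1)$ under $P_\infty$. By (9) and (17),

$$P_\infty\big(U(m,n)\ge\log B\big)\le\sum_{i=1}^pP_\infty\Big(Z_i^2\ge\frac{2\log B}{\kappa s}\Big)\le pB^{-1/(\kappa s)}=:q .$$

For real $v\ge0$, there are at most $v^2$ integer pairs with $1\le m\le n\le v$. Therefore $P_\infty(\tau_S\le v)\le qv^2$, and

$$\mathbb E_\infty[\tau_S]=\int_0^\infty P_\infty(\tau_S>v)\,dv\ge\int_0^{1/\sqrt q}(1-qv^2)\,dv=\frac{2}{3\sqrt q}.\qquad∎$$

## Appendix B: Proof of Theorem III.3

Only the false alarm bound needs a further argument.

**Lemma B.1.** *(False alarm) If $0<\kappa<1$ and $(1-\rho)c_2\le1$, then for every $B>0$,*

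$$\mathrm{PFA}(\tau_S)\le\frac{(1-\rho)c_2}{\rho}\,B^{-1/s}.$$

Under (14), the lemma gives $\mathrm{PFA}(\tau_S)\le\alpha$. Conditionally on any value $t\ge1$, the mean of $(\tau_S-t)^+$ is at most $\mathrm{WADD}(\tau_S;\mathbf a)$. This is also true for $t=0$, because $\mathbb E_0^{\mathbf a}[\tau_S]=\mathbb E_1^{\mathbf a}[\tau_S]$ is the term $t=1$ in (3). Therefore

$$\mathrm{ADD}(\tau_S;\mathbf a)=\frac{\mathbb E_\pi^{\mathbf a}[(\tau_S-t)^+]}{1-\mathrm{PFA}(\tau_S)}\le\frac{\mathrm{WADD}(\tau_S;\mathbf a)}{1-\alpha},$$

and Lemma A.1 gives (16).

Finally, let $1<c_2<1/(1-\rho)$. The positive numbers $(1-\rho)(c_2-1)$ and $1-(1-\rho)c_2$ have sum $\rho$, so their product is at most $\rho^2/4$. Hence

$$\frac{\rho c_2}{(c_2-1)[1-(1-\rho)c_2]}\ge\frac{4(1-\rho)c_2}{\rho},$$

and (15) satisfies (14).

### A. Proof of Lemma B.1

We use Ville's inequality [12]: a nonnegative supermartingale $(M_n)_{n\ge m}$ reaches a level $\lambda>0$ with probability at most $\mathbb E[M_m]/\lambda$.

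By (5), we may take all $y_k$ to be i.i.d. $\mathcal N(0,1)$ and independent of $t$. By (4), we may realize $t$ as $\min\{k\ge0:\zeta_k=0\}$, where the $\zeta_k$ are independent Bernoulli variables, independent of the $y_k$, with $\mathbb E[\zeta_0]=1-\pi_0$ and $\mathbb E[\zeta_k]=1-\rho$ for $k\ge1$.

Let $\Lambda_k=\exp(\kappa y_k^2/2+p\mu/s)$, which has mean $c_2$. Since $wy-w^2/2\le y^2/2$ for all real $w$ and $y$, (6) and (9) give $e^{U(m,n)/s}\le\prod_{k=m}^n\Lambda_k$. So on the event $\{\tau_S<t\}$ there are $1\le m\le n$ for which

$$M_{m,n}:=\prod_{k=0}^n\zeta_k\prod_{k=m}^n\Lambda_k\ \ge\ B^{1/s}.$$

For fixed $m$, the sequence $(M_{m,n})_{n\ge m}$ is a nonnegative supermartingale, because each new factor $\zeta_n\Lambda_n$ is independent of the past and has mean $(1-\rho)c_2\le1$. Its first term has mean at most $(1-\rho)^mc_2$. Applying Ville's inequality and summing over $m$,

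$$\mathrm{PFA}(\tau_S)\le B^{-1/s}\sum_{m\ge1}(1-\rho)^mc_2=\frac{(1-\rho)c_2}{\rho}\,B^{-1/s}.\qquad∎$$
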